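\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\zug}[1]{\langle #1 \rangle}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\SO}{\mathit{SO}}
\newcommand{\bx}{\mathit{box}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\md}{\mathit{mid}}
\newcommand{\post}{\mathit{post}}

\title{The Best and the Worst Equilibria of Timed Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

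\begin{abstract}
In a timed network game, selfish players choose paths in a network whose edges are guarded by non-strict clock constraints. They pay for the time they spend in vertices, at rates that depend on the load. These games always have pure Nash equilibria, and their prices of anarchy and stability obey the classical worst-case bounds. Time is dense, however, and the best or the worst equilibrium need not use integral times. We study when the quality of the equilibria of a {\em given\/} game can be computed.

If all latencies are positive, or if the players have a deadline, we show that the cost vectors of all pure equilibria form a computable semilinear set. The prices of anarchy and stability are then rational and computable. Deciding whether some equilibrium satisfies given linear cost constraints is NEXPTIME-complete for these games, and it is NP-complete for games with a single clock that is never reset.

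If there are free vertices and no deadline, the same problem is undecidable, already for two players and three clocks. Moreover, for three-clock cost-sharing games with $k\ge2$ players, no algorithm can tell a price of anarchy close to $1$ from one close to $k$, or a price of stability close to $1$ from one close to the harmonic number $H_k$. For three-player, three-clock affine congestion games, no algorithm can tell a price of anarchy close to $1$ from one close to $5/2$. In these three cases, the worst-case bound is the best approximation factor that any algorithm can guarantee.
\end{abstract}

\section{Introduction}

Network games describe selfish agents that compete over a shared infrastructure \cite{Ros73,AD+08}. Every player picks a path from her source to her target and pays for the resources along it. The price of a resource depends on its {\em load}, the number of its users. Load lowers the price in {\em cost-sharing\/} games and raises it in {\em congestion\/} games. The stable outcomes are the pure {\em Nash equilibria\/} (NEs, for short). The {\em price of anarchy\/} (PoA) \cite{KP09} and the {\em price of stability\/} (PoS) \cite{AD+08} compare the worst and the best NE with the social optimum.

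Avni, Guha, and Kupferman \cite{AGK17,AGK18,AGK23} added real time to this picture. In their {\em timed network games\/} (TNGs, for short), edges carry clock guards and resets, as in timed automata \cite{AD94}. Players pay for staying in vertices, and two players affect each other only while they are in the same vertex. They proved that every TNG has an NE and that the classical bounds survive. For $k$-player cost-sharing games, the PoA is at most $k$ and the PoS is at most $H_k=1+\frac12+\dots+\frac1k$. For affine congestion games, the bounds are $5/2$ and $1+1/\sqrt3$.

These bounds concern the worst game in a class. The operator of a network has one game at hand, and wants to know how good and how bad its equilibria can be. For a classical network game, exhaustive search gives the answer. For TNGs, to the best of our knowledge, no algorithm was known. The existence proof of \cite{AGK18} finds an NE in which all edges are taken at integral times, but such equilibria can miss the best and the worst ones. Averaging over time and passing to limits are misleading too, as the next example shows.

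\begin{example}\label{ex}
Two vertices $a$ and $b$ cost $2$ per time unit, split among their visitors. Player~1 must spend the interval $[4,5]$ in $\{a,b\}$ and may alternate between the two vertices at will. Player~2 either spends this interval in $\{a,b\}$, switching at most once, or takes a private detour of cost $c$, where $1<c\le 3/2$. Nothing else costs anything. Two clocks express these rules. One keeps the global time. The other, $x$, has value $0$ when Player~1 enters and value $2$ or $4$ when Player~2 enters. The guard $x\le1$ allows both switches, $2\le x\le3$ allows $a\to b$, and $4\le x\le5$ allows $b\to a$.

If Player~2 visits $\{a,b\}$, then Player~1 follows her, and the social cost is $2$, which is optimal. When is the detour stable? Let $A(t)$ be the time Player~1 spends in $a$ during $[4,4+t]$, minus the time she spends in $b$. By switching at the best moment and in the best direction, Player~2 can pay $\frac32-\max_t|A(t)-A(1)/2|$. Fast alternation makes this maximum as small as we wish, but with $n$ stays it is at least $1/(2n)$. Hence, for $c<3/2$ the PoA is $1+c/2$, and a worst NE needs at least $1/(3-2c)$ stays. For $c=3/2$, the PoA drops to $1$. \qed
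\end{example}

The closest earlier algorithms work in discrete time. Bertrand, Markey, Sadhukhan, and Sankur \cite{BMSS20} decide in exponential space whether a dynamic network congestion game has an NE of bounded cost. Goeminne, Markey, and Sankur \cite{GMS22} obtain the same bound for a discrete-time variant of TNGs with positive latencies and guards on the global time. Their players can react to one another, and their number is given in binary, so these results are incomparable with ours. Both works reduce the game to a finite one. In dense time, the nearest results concern zero-sum weighted timed games. Their value problem is undecidable even for two clocks and bounded time \cite{GOVW25}. Their value cannot be approximated in general \cite{GO24}, although it can when time is bounded \cite{VO26}. One might therefore expect exact questions about the equilibria of TNGs to be undecidable even under a deadline.

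We show that they are decidable. For TNGs with a deadline, and for TNGs in which all latencies are positive, the set of cost vectors of {\em all\/} NEs is semilinear and can be computed (Theorem~\ref{thm:upper}). In particular, the PoA and the PoS can be computed exactly. The {\em constrained NE problem\/} asks whether some NE satisfies given linear constraints on the costs. We prove that it is NEXPTIME-complete for these games (Corollary~\ref{cor:main}), and NP-complete for the TNGs of \cite{AGK17}, which have a single clock that is never reset (Theorem~\ref{thm:global}).

In the full model of \cite{AGK18}, which allows free vertices and has no deadline, the problem is undecidable. This holds for two players and three clocks, for both cost-sharing and affine congestion games. In fact, for three-clock games, no algorithm separates the value $1+\epsilon$ from the worst-case bounds $k$, $H_k$, and $5/2$, lowered by $\epsilon$ (Theorem~\ref{thm:gap}). For the fourth measure, the PoS of affine congestion games, we get a gap of $5/4$, which does not reach the worst-case bound.

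Our algorithm stacks the unit intervals of time on top of each other. A profile then becomes a word whose letters have real durations, and a deviation becomes a monotone sequence in a finite partial order. The key lemma replaces an arbitrarily long word that resists all deviations by a short certificate, while keeping the costs exactly. The stacking is related to time-bounded verification \cite{ORW09}, and it uses the rounding of Henzinger, Manna, and Pnueli \cite{HMP92}; see also \cite{BBBR07}. The form of the certificate, with a careful beginning, an averaged middle, and a careful end, is inspired by reachability in continuous Petri nets \cite{FH15,BH17}. Our partial order has doubly-exponential size, so we also need the certificate to be much smaller than the order.

For undecidability, one player writes a computation of a counter machine, and the other profits from any error in it. Checks of this kind are standard for weighted timed games \cite{BBR05}. The obstacle in TNGs is that the cost of a player in an NE has a computable bound, while cost-sharing and affine latencies let players interact only where they pay. Moreover, the writer would rather stop early and save her money. We let the two players interact in intervals that shrink geometrically, and make each of them deter the other from shrinking faster.

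\section{Preliminaries}

\subsection{Resource allocation games}
We write $[k]$ for $\{1,\dots,k\}$. A {\em resource allocation game\/} (RAG, for short) has $k$ players and finitely many resources. Each resource $e$ has a {\em latency function\/} $\ell_e:[k]\to\Q_{\ge0}$. Each player chooses one of several given sets of resources, and pays $\ell_e(l)$ for every chosen resource $e$ that has $l$ users. A game is {\em cost-sharing\/} if all its latencies have the form $c/l$, and we then call $c$ the {\em cost\/} of the resource. It is an {\em affine congestion\/} game if all its latencies have the form $al+b$ with $a,b\ge0$. We refer to these as the two {\em types\/} of games.

\subsection{Timed networks and timed network games}
We use the model of \cite{AGK18}. A {\em guard\/} over a set $C$ of clocks is a conjunction of constraints $x\sim m$, with $x\in C$, ${\sim}\in\{\le,=,\ge\}$, and $m\in\Nat$. A {\em timed network\/} has a finite set $V$ of vertices and finitely many edges $\zug{v,\gamma,R,v'}$, where $\gamma$ is a guard and $R\subseteq C$. A {\em timed path\/} is a finite sequence of successive edges together with non-decreasing real times at which they are taken. All clocks are $0$ at time $0$ and advance at rate $1$, and an edge resets the clocks in $R$ to $0$. The path is {\em legal\/} if every guard holds when its edge is taken. It {\em ends\/} at the time of its last edge.

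A TNG $\T$ consists of a timed network, a latency function $\ell_v:[k]\to\Q_{\ge0}$ for every vertex, and a source $s_i$ and a target $u_i$ for every player $i\in[k]$. The players are listed explicitly, and numbers are written in binary. A {\em strategy\/} of Player~$i$ is a legal timed path from $s_i$ to $u_i$, and we assume that she has one. Every player has her own copy of the clocks. The {\em trajectory\/} of a strategy maps each time $\tau$ before its end to the vertex reached after all edges taken at times up to and including $\tau$. A {\em profile\/} $P$ assigns a strategy to every player. If $f_1,\dots,f_k$ are the trajectories, then
\[
\cost_i(P)=\int \ell_{f_i(\tau)}\big(|\{j: f_j(\tau)=f_i(\tau)\}|\big)\,d\tau ,
\]
where the integral ranges over the domain of $f_i$. The {\em social cost\/} is $\cost(P)=\sum_i\cost_i(P)$.

A vertex is {\em free\/} if its latency is identically $0$. A TNG is {\em positive\/} if all its latency values are positive. It is {\em global\/} if it has a single clock and this clock is never reset. In a TNG {\em with a deadline\/} $T\ge1$, an integer that is part of the input, only strategies that end by time $T$ are allowed.

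\subsection{Stability and efficiency}
A profile is an NE if no player can lower her cost by changing her own strategy. Let $\SO(\T)$ be the infimum of the social cost. The PoS and the PoA of $\T$ are the infimum and the supremum of $\cost(P)/\SO(\T)$ over the NEs $P$. When we discuss these ratios, we assume that $\SO(\T)>0$. Let
\[
\mathcal E(\T)=\{\zug{\cost_1(P),\dots,\cost_k(P)}: P\text{ is an NE of }\T\}.
\]
The {\em constrained NE problem\/} (CNE problem, for short) gets $\T$ and a system of strict and non-strict rational linear inequalities, and asks whether the system has a solution in $\mathcal E(\T)$. A set is {\em semilinear\/} if it is a finite union of solution sets of such systems.

We need the following facts.

\begin{theorem}[{\cite[Sections 4 and 6]{AGK18}}]\label{thm:known}
Every TNG has an NE. If there is a legal timed path from $s$ to $u$, then there is one that ends by time $|V|(\chi+2)^{|C|}$, where $\chi$ is the largest constant in the guards.
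\end{theorem}

Let $B(\T)$ be this time bound multiplied by the largest latency value. It has polynomially many bits. Every player has a {\em safe\/} strategy, which costs at most $B(\T)$ whatever the others do.

\section{Stable Words}\label{sec:words}

This section contains the combinatorial core of the algorithm. It does not refer to clocks.

A {\em word system\/} consists of the following:
\begin{itemize}
\item a finite partial order $\zug{Q,\preceq}$ of {\em corners}, whose chains have at most $h$ elements;
\item a finite preorder $\zug{K,\preceq}$ of {\em letters};
\item a map $\varphi:K\to\Z^D$, whose first coordinate is always $1$;
\item weights $g:Q\times K\to\Z$, such that for every $q\in Q$, the value $g(q,c)$ is a linear function of $\varphi(c)$.
\end{itemize}
A {\em step\/} is a non-zero vector $z\in\Real_{\ge0}^K$ whose support consists of letters that are equivalent in the preorder. Its {\em mass\/} $|z|$ is the sum of its entries. A step is {\em pure\/} if it has a single letter. We extend $\varphi$ and $g(q,\cdot)$ linearly to steps.

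A {\em word\/} is a sequence $w=z_1\cdots z_N$ of steps along which the letters do not decrease. We put $\varphi(w)=\sum_s\varphi(z_s)$, so the first coordinate of $\varphi(w)$ is the total mass. A {\em phase\/} of $w$ is a maximal factor whose letters are all equivalent. The word is {\em pure\/} if all its steps are. It is {\em grounded\/} if, for each of its letters, the first and the last steps that contain the letter are pure. Thus, pure words are grounded.

A {\em response\/} to $w$ is a sequence $q_1\preceq\dots\preceq q_N$ of corners. Its {\em weight\/} is $\sum_s g(q_s,z_s)$. The word is {\em stable\/} if no response has negative weight. Later, pure words will be profiles and responses will be deviations. A step that is not pure stands for infinitely fast alternation. Example~\ref{ex} shows that such steps can create stability that no real profile has. The next lemma shows that in grounded words they cannot.

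\begin{lemma}\label{lem:compress}
Let $w$ be a stable grounded word with $m$ phases. There are a stable pure word $w'$ and a stable grounded word $w''$ such that $\varphi(w')=\varphi(w'')=\varphi(w)$, and $w''$ has at most $m(18hD^2+1)$ steps, with at most $3D$ letters in each.
\end{lemma}

\begin{proof}
Let $x_j$ be the sum of the steps in phase $j$, and let $S_j$ be its support. For a sequence $p=(p_1\preceq\dots\preceq p_m)$ of corners, let $G(p)=\sum_jg(p_j,x_j)$. Since $w$ is stable, $G(p)\ge0$. We call $p$ {\em tight\/} if $G(p)=0$.

\medskip\noindent{\bf Two necessary conditions.}
The {\em forward order\/} arranges $S_j$ by first occurrences in $w$. The {\em backward order\/} arranges it by last occurrences, starting from the end of the phase. Both are total, as $w$ is grounded. The following hold for every tight $p$, every $j$, and every $c\in S_j$. Comparisons with $p_0$ and $p_{m+1}$ are void.
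\begin{itemize}
\item[(F)] If $p_{j-1}\preceq a\preceq b\preceq p_j$, and $g(a,c')=g(p_j,c')$ for all $c'\in S_j$ before $c$ in the forward order, then $g(b,c)\ge g(p_j,c)$.
\item[(B)] If $p_j\preceq b\preceq a\preceq p_{j+1}$, and $g(a,c')=g(p_j,c')$ for all $c'\in S_j$ before $c$ in the backward order, then $g(b,c)\ge g(p_j,c)$.
\end{itemize}
For (F), take the response that uses $p_{j'}$ throughout every phase $j'\ne j$. In phase $j$, it uses $a$ before the first step that contains $c$, uses $b$ in this step, and uses $p_j$ afterwards. This step is pure, say of mass $d$. The weight of the response is therefore $d\,(g(b,c)-g(p_j,c))$, and it must be non-negative. Condition (B) is symmetric.

\medskip\noindent{\bf Reducing the number of letters.}
Mark a letter $c\in S_j$ if, in one of the two orders, $\varphi(c)$ is not in the linear span of the images of the earlier letters. At most $2D$ letters are marked. By Carath\'eodory's theorem for cones, we can change the entries of $x_j$ on the unmarked letters so that at most $D$ of them remain positive, none is negative, and $\varphi(x_j)$ stays the same. The function $G$ does not change.

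Conditions (F) and (B) continue to hold for the smaller support with the induced orders. Indeed, if $g(a,\cdot)$ and $g(p_j,\cdot)$ agree on the marked letters before $c$, then by linearity they agree on all the original letters before $c$. From now on, $x_j$ and $S_j$ denote the new vector and its support, so $|S_j|\le3D$.

\medskip\noindent{\bf The construction.}
Let $c_1,\dots,c_r$ list $S_j$ in the forward order. Let $\alpha_j$ be the pure word with the letters
\[
(c_1)^h\,(c_1c_2)^h\cdots(c_1c_2\cdots c_r)^h ,
\]
in which the $s$-th step has mass $\epsilon^s$. It has at most $9hD^2$ steps. Let $\omega_j$ be the mirror image of the word obtained in the same way from the backward order. Let $y_j$ be $x_j$ minus the sum of the steps of $\alpha_j$ and $\omega_j$. For small $\epsilon>0$, the vector $y_j$ is positive on $S_j$. Let $\beta_j$ be a pure word that lists every $c\in S_j$ once, with mass $y_j(c)/n$. We define
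\[
w'=\alpha_1\beta_1^n\omega_1\cdots\alpha_m\beta_m^n\omega_m ,
\qquad
w''=\alpha_1y_1\omega_1\cdots\alpha_my_m\omega_m .
\]
Both words have the right value of $\varphi$, and $w''$ is grounded and has the required size. Every response to $w''$ yields a response to $w'$ of the same weight. So it remains to show that $w'$ is stable when $\epsilon$ is small and then $n$ is large.

\medskip\noindent{\bf Stability.}
Let $\Gamma\ge1$ bound $|g|$ on $Q\times K$, and assume that $\epsilon\le1/(8\Gamma)$ and $n\ge h$. Fix a response to $w'$. It changes its corner at most $h-1$ times, so it is constant on all but at most $h-1$ copies of $\beta_j$. Among the corners that it uses on the constant copies, let $p_j$ minimize $g(\cdot,y_j)$. Then $p_1\preceq\dots\preceq p_m$.

Consider a step of phase $j$ with letter $c$ and mass $d$, in which the response uses $q$. Its {\em excess\/} is $d\,(g(q,c)-g(p_j,c))$. The weight of the response is $G(p)$ plus the total excess. By the choice of $p_j$, every constant copy of $\beta_j$ has non-negative excess. Hence
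\begin{equation}\label{eq:middle}
\text{the excess of }\beta_j^n\text{ is at least }-2\Gamma h|x_j|/n .
\end{equation}
The excess of each of $\alpha_j$ and $\omega_j$ is at least $-4\Gamma\epsilon$. The function $G$ takes finitely many values, and they do not depend on $\epsilon$ or $n$. So, for small $\epsilon$ and large $n$, the weight is non-negative whenever $p$ is not tight.

Suppose that $p$ is tight. We show that every phase has non-negative excess. Assume that some step of $\alpha_j$ has non-zero excess, and let the first such step be the $s$-th, with letter $c_l$ and corner $b$. If $l=1$, put $a=b$. Otherwise, the block $(c_1\cdots c_{l-1})^h$ comes before this step, and the response has a constant value $a$ on one of its $h$ copies. In both cases, $p_{j-1}\preceq a\preceq b\preceq p_j$, and $g(a,\cdot)$ agrees with $g(p_j,\cdot)$ on $c_1,\dots,c_{l-1}$. By (F) and integrality, the step has excess at least $\epsilon^s$. Thus, $\alpha_j$ has excess at least
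\[
\epsilon^s-2\Gamma\sum_{s'>s}\epsilon^{s'}\ \ge\ \epsilon^s/2\ \ge\ \epsilon^{9hD^2}/2 .
\]
By (B), the same bound holds for $\omega_j$ if one of its steps has non-zero excess. For large $n$, either bound outweighs (\ref{eq:middle}).

We are left with the case in which all the steps of $\alpha_j$ and $\omega_j$ have excess $0$. The last block of $\alpha_j$ then provides a corner $a\succeq p_{j-1}$ that lies below all the corners used in $\beta_j^n$, and such that $g(a,\cdot)$ agrees with $g(p_j,\cdot)$ on all of $S_j$. By (F), every step of $\beta_j^n$ with a corner $b\preceq p_j$ has non-negative excess. By the symmetric argument, so does every step with a corner $b\succeq p_j$. All the corners of the response are comparable with $p_j$, so this covers every step.
\end{proof}

Suppose that every word of the system has at most $m$ phases. A {\em certificate\/} is a stable grounded word of mass $1$ within the size bounds of Lemma~\ref{lem:compress}. Let $\Phi$ be the set of the vectors $\varphi(w)$, for the stable pure words $w$ of mass $1$.

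\begin{corollary}\label{cor:cert}
The set $\Phi$ is the image under $\varphi$ of the set of certificates. It is semilinear and can be computed from the word system. If a system of linear inequalities has a solution in $\Phi$, then it has a solution $\varphi(w)$ for a certificate $w$ with rational entries. The length of these entries is polynomial in $m$, $h$, $D$, and the length of the largest number in $\varphi$, $g$, and the inequalities.
\end{corollary}

\begin{proof}
The first claim is Lemma~\ref{lem:compress}. The {\em shape\/} of a word is the sequence of the supports of its steps, and certificates have finitely many shapes. For a fixed shape, being a certificate is a system of linear constraints on the entries: they are positive, they sum to $1$, and each of the finitely many responses has non-negative weight. Semilinear sets are effectively closed under linear maps and finite unions, which proves the second claim.

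For the last claim, add the given inequalities to these constraints. A solvable rational system has a solution whose length is polynomial in the number of variables and the length of the coefficients, regardless of the number of constraints \cite[Chapter~10]{Sch86}. Strict inequalities are handled by maximizing a common slack variable that is bounded by $1$.
\end{proof}

\section{The Set of Equilibrium Costs}\label{sec:upper}

We now translate a TNG with a deadline $T$ into a word system. We scale the latencies to integers. We also make every strategy end exactly at time $T$, as follows. Add a clock $x_0$ that is never reset, and add for every player $i$ a free vertex $d_i$ and a new target. For every edge into $u_i$, add a copy that leads to $d_i$. If $s_i=u_i$, add also an edge from $s_i$ to $d_i$ with guard $x_0=0$. Finally, connect $d_i$ to the new target by an edge with guard $x_0=T$. Costs and equilibria are unaffected, and targets now have no outgoing edges.

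Below, {\em piecewise constant\/} means constant on each of finitely many left-closed, right-open intervals.

\subsection{From TNGs to cells}
A strategy may take arbitrarily many edges, and may reset clocks arbitrarily often, within one time unit. We first show that only boundedly many of these edges matter for its legality.

A {\em move\/} is a possibly empty sequence of successive edges, all taken at the same instant. It acts as a single edge $\zug{v,\gamma,R,v'}$. Here $R$ is the union of the reset sets, and $\gamma$ is the conjunction of the guards, in which constraints on clocks that were reset earlier in the sequence are evaluated at $0$. Up to equivalence, there are exponentially many such tuples, and they can be listed in exponential time.

For $n:C\to\{0,\dots,T\}$, let $\bx(n)$ be the set of valuations with $x\in[n(x),n(x)+1]$ for all $x\in C$. Let $Y$ be a set of clocks on which $n$ vanishes. A move is {\em internal\/} for $\zug{Y,n}$ if its guard holds throughout $\bx(n)$ and it resets only clocks in $Y$. A {\em cell\/} is a triple $\zug{U,Y,n}$ in which $U\subseteq V$ is a strongly connected component of the graph of the moves that are internal for $\zug{Y,n}$.

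We define a timed network $\A$ of exponential size whose vertices are the cells. A move $\zug{v,\gamma,R,v'}$ yields an edge from $\zug{U,Y,n}$ to $\zug{U',Y',n'}$ if
\begin{itemize}
\item $v\in U$ and $v'\in U'$,
\item $Y\setminus Y'\subseteq R$, and
\item the constraints of $\gamma$ on the clocks in $Y$ hold throughout $[0,1]$.
\end{itemize}
The edge resets $R$. Its guard requires that $\gamma$ holds, that the valuation is in $\bx(n)$, and that the valuation after the reset is in $\bx(n')$. The source cell of Player~$i$ has $s_i\in U$, $Y=\emptyset$, and $n=0$. Her target cells are those whose set $U$ consists of her target, and we delete the edges that leave them.

Let $h=(T(3|C|+1)+2)\,|V|$. A {\em route\/} of Player~$i$ is a legal timed path in $\A$, with fewer than $h$ edges, from her source cell to one of her target cells.

\begin{lemma}\label{lem:cells}
Every route ends at time $T$. A piecewise-constant function $f:[0,T)\to V$ is a trajectory of Player~$i$ iff she has a route that, at every time $\tau<T$, is in a cell $\zug{U,Y,n}$ with $f(\tau)\in U$.
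\end{lemma}

\begin{proof}
Consider a route, and a piecewise-constant function that stays in its cells. We build a strategy. While the route is in $\zug{U,Y,n}$, the strategy follows the function by internal moves. When the route takes an edge that comes from a move $\zug{v,\gamma,R,v'}$, the strategy goes to $v$ by internal moves and then makes this move.

Let $\kappa$ and $\hat\kappa$ be the valuations of the strategy and of the route. Internal moves reset only clocks in $Y$, and a clock that leaves $Y$ is reset in both. Hence $\kappa=\hat\kappa$ outside $Y$, and $\kappa\le\hat\kappa$ on $Y$. The valuation $\hat\kappa$ is in $\bx(n)$ when the cell is entered and when it is left, and so also in between. As $n$ vanishes on $Y$, the valuation $\kappa$ is in $\bx(n)$ too. All the internal moves are therefore enabled. So is the move that leaves the cell, since its constraints on $Y$ hold throughout $[0,1]$. The strategy ends together with the route, so the route ends at time $T$.

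For the other direction, consider a strategy, and group all the edges taken at the same instant into one move. Mark the following times:
\begin{itemize}
\item the integers $0,\dots,T$;
\item the first and the last reset of every clock in every open interval $(t,t+1)$;
\item the times at which some clock has a positive integral value before the move.
\end{itemize}
The last kind occurs at most once per clock in each $(t,t+1)$. So the marks cut $[0,T]$ into at most $T(3|C|+1)$ open {\em gaps}.

For a gap in $(t,t+1)$, let $Y$ contain the clocks for which the gap lies between their first and last resets in $(t,t+1)$. Only these clocks can be reset in the gap, and they are smaller than $1$ there. The integral part $n(x)$ of every clock $x$ is constant in the gap. Just before a move in the gap, no clock has an integral value. Since guards have integral constants and are non-strict, the guard of the move holds throughout $\bx(n)$. So all the moves in the gap are internal for $\zug{Y,n}$, and at most $|V|-1$ of them change the component.

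The route takes an edge for each of these changes, and an edge for the (possibly empty) move at each mark. This gives fewer than $h$ edges. They exist in $\A$: a clock leaves $Y$ only at its last reset in the unit interval, and a clock in $Y$ has a value in $(0,1)$ before the move that ends the gap, so the constraints on it hold throughout $[0,1]$. The route and the strategy have the same valuation outside $Y$. Every clock in $Y$ was reset by the route earlier in the current unit interval, so its value is in $[0,1]$. The route is therefore legal.
\end{proof}

\subsection{From profiles to words}
A {\em frame\/} of Player~$i$ is a path $e_1\cdots e_\lambda$ in $\A$ from her source cell to one of her target cells, with $\lambda<h$, together with a vector $b\in\{0,\dots,T\}^\lambda$. Its {\em zone\/} is the set of the vectors $\tau\in\Real^\lambda$ that are legal timings of the path and satisfy $b_l\le\tau_l\le b_l+1$ for all $l$. With $\tau_0=0$, the zone is defined by non-strict integral bounds on differences $\tau_l-\tau_{l'}$.

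A {\em corner\/} is a player, one of her frames, and an integral point of its zone. We put $q\preceq q'$ if the player and the frame are the same, and every time in $q'$ is at most the corresponding time in $q$. A chain has at most $\lambda+1\le h$ corners. A corner $q$ is in particular a route. For $t\in\{0,\dots,T-1\}$, it stays in one cell during $[t,t+1)$, and we denote the vertex set of this cell by $U_q(t)$.

\begin{lemma}\label{lem:fold}
For every route of Player~$i$, there is a non-decreasing piecewise-constant map $\theta\mapsto q(\theta)$ from $[0,1)$ to her corners such that, for all $t$ and $\theta$, the cell of the route at time $t+\theta$ is the cell of $q(\theta)$ during $[t,t+1)$. Conversely, every non-decreasing piecewise-constant map to her corners arises in this way from a route. The map changes only at fractional parts of times at which the route takes edges, and the route takes edges only at integral times and at times whose fractional part is a point of change.
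\end{lemma}

\begin{proof}
Given a route with times $\tau$, take $b=\lfloor\tau\rfloor$ and $\tau^\theta_l=\lceil\tau_l-\theta\rceil$. The function $a\mapsto\lceil a-\theta\rceil$ is monotone, fixes the integers, and commutes with integral shifts. So $\tau^\theta$ is in the zone. It does not increase with $\theta$, and $\tau_l\le t+\theta$ iff $\tau_l^\theta\le t$. Thus $q(\theta)=\tau^\theta$ is as required.

Conversely, suppose that $q(\theta)$ has the times $\tau^{(s)}$ for $\theta\in[\theta_{s-1},\theta_s)$, where $0=\theta_0<\dots<\theta_N=1$. The point $\tau=\sum_s(\theta_s-\theta_{s-1})\tau^{(s)}$ is in the zone, by convexity. We have $\tau_l=b_l+\theta_s$, where $s$ is the last index with $\tau_l^{(s)}=b_l+1$, or $s=0$ if there is none. Hence $\tau^\theta$ is the timing of $q(\theta)$ for every $\theta$.
\end{proof}

A {\em letter\/} $c$ consists of a corner $q_i$ for every player $i$, and a vertex $v_{i,t}\in U_{q_i}(t)$ for all $i$ and $t$. We put $c\preceq c'$ if $q_i\preceq q_i'$ for all $i$. A word then has at most $m=kh$ phases. For a vertex $v$, let
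\[
r_{i,t}(v,c)=\ell_v\big(1+|\{j\ne i: v_{j,t}=v\}|\big)
\]
be the rate that Player~$i$ would pay in $v$. For a corner $q$ of Player~$i$, define
\[
\cost_i(c)=\sum_{t}r_{i,t}(v_{i,t},c),
\qquad
g(q,c)=\sum_t\ \min_{v\in U_q(t)}r_{i,t}(v,c)\ -\ \cost_i(c).
\]
The vector $\varphi(c)$ has a leading $1$ and a coordinate for every $t$ and every $\bar v\in V^k$, which indicates whether $\zug{v_{1,t},\dots,v_{k,t}}=\bar v$. Both $\cost_i(c)$ and $g(q,c)$ are linear in $\varphi(c)$. So we have a word system with $D=1+T|V|^k$. There may be doubly-exponentially many corners and letters, but $m$, $h$, and $D$ are only exponential.

Consider a pure word $w$ of mass $1$, with letters $c_1,\dots,c_N$, and let $\theta_s$ be the mass of its first $s$ steps. It {\em describes\/} a profile if, for $\theta\in[\theta_{s-1},\theta_s)$, Player~$i$ is at time $t+\theta$ in the vertex $v_{i,t}$ of $c_s$.

\begin{lemma}\label{lem:ne}
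Every pure word of mass $1$ describes a profile, and every profile is described by such a word. If $w$ describes $P$, then $\cost_i(P)=\sum_s(\theta_s-\theta_{s-1})\cost_i(c_s)$, and $P$ is an NE iff $w$ is stable.
\end{lemma}

\begin{proof}
A word describes a profile by Lemmas~\ref{lem:fold} and~\ref{lem:cells}. Given a profile, the same lemmas provide a map to corners for every player. We obtain a word by cutting $[0,1)$ wherever one of these maps, or one of the functions $\theta\mapsto f_i(t+\theta)$, changes. The formula for the cost is immediate.

All the corners in a response $q_1\preceq\dots\preceq q_N$ belong to one player $i$. By the two lemmas, she has a strategy that spends each interval $[t+\theta_{s-1},t+\theta_s)$ in a vertex of $U_{q_s}(t)$ that minimizes $r_{i,t}(\cdot,c_s)$. Deviating to it changes her cost by the weight of the response. So $w$ is stable if $P$ is an NE.

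Conversely, a deviation of Player~$i$ gives a non-decreasing map $q(\theta)$, and changes her cost by at least $\sum_s\int_{\theta_{s-1}}^{\theta_s}g(q(\theta),c_s)\,d\theta$. Choose in each interval a value $q_s$ of the map that minimizes $g(\cdot,c_s)$. This is a response whose weight is at most the above sum. So, if $w$ is stable, the deviation is not beneficial.
\end{proof}

\subsection{The constrained NE problem}

\begin{theorem}\label{thm:upper}
For TNGs $\T$ that are positive or have a deadline, the set $\mathcal E(\T)$ is semilinear and computable, the PoS and the PoA are rational and computable, and the CNE problem is in NEXPTIME.
\end{theorem}

\begin{proof}
Suppose that $\T$ is positive, with least latency value $\ell_{\min}$. Let $T=\lceil B(\T)/\ell_{\min}\rceil$. A strategy that ends after time $T$ always costs more than a safe one, and the safe strategies end by time $T$. Imposing the deadline $T$ therefore does not change the set of NEs. It does not change the social optimum either once we enlarge the deadline to $kT$, since a profile of safe strategies costs at most $kB(\T)$. So we may assume that there is a deadline.

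By Lemma~\ref{lem:ne}, the set $\mathcal E(\T)$ is a linear image of $\Phi$, and it is semilinear and computable by Corollary~\ref{cor:cert}. The infimum and the supremum of the social cost over this bounded set are rational and can be found by linear programming. Also, $\SO(\T)$ is the minimum of $\sum_i\cost_i(c)$ over all letters $c$. This gives the PoS and the PoA.

For the CNE problem, we guess a certificate $z_1\cdots z_N$ as in Corollary~\ref{cor:cert}. It has exponential length, as does the description of each letter. It is straightforward to check that it is a grounded word of mass $1$ and that it satisfies the cost constraints. It remains to check stability without enumerating the corners.

Let $\theta_s=|z_1|+\dots+|z_s|$. By Lemma~\ref{lem:fold}, the responses of Player~$i$ correspond to her routes that take edges only at the {\em grid points\/} $t+\theta_s$. Charge a route that spends $[t+\theta_{s-1},t+\theta_s)$ in a cell with vertex set $U$ the amount
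\[
\sum_c z_s(c)\Big(\min_{v\in U}r_{i,t}(v,c)-r_{i,t}(v_{i,t},c)\Big),
\]
where $v_{i,t}$ is taken from $c$. The total charge is the weight of the response. These routes are paths in an acyclic graph whose nodes record the current cell, the number of edges taken, the current grid point, and the grid point at which each clock was last reset. The graph has at most $|\A|\cdot h\cdot(TN+1)^{|C|+1}$ nodes, which is exponential. One shortest-path computation per player thus decides stability.
\end{proof}

\subsection{Global TNGs}

\begin{theorem}\label{thm:global}
For global TNGs $\T$ with arbitrary latencies, the set $\mathcal E(\T)$ is semilinear and computable, and the CNE problem is NP-complete.
\end{theorem}

\begin{proof}
Let $0=b_0<\dots<b_M$ list the constants in the guards, together with $0$ and $1$. An edge that is enabled after time $b_M$ is also enabled at time $b_M$. So every strategy can be truncated by taking all its remaining edges at time $b_M$, and in an NE nobody pays anything after this time. Truncating all the strategies of an NE gives an NE with the same costs for the deadline $b_M$. Conversely, an NE for this deadline is an NE of $\T$. We thus impose the deadline and normalize the game as before, with the single clock as $x_0$.

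Let $G_t$, for $t\in[M]$, be the graph of the edges that are enabled throughout $[b_{t-1},b_t]$. No other edge is enabled in the interior of this period. A frame of Player~$i$ now consists of vertices $v_t,v_t'$, for $t\in[M]$, such that, for $0\le t\le M$, the edges enabled at time $b_t$ contain a path from $v'_t$ to $v_{t+1}$. Here $v_0'$ is her source and $v_{M+1}$ is her target. A corner $q$ adds to a frame, for every $t$, a strongly connected component $U_q(t)$ of $G_t$ that meets a path from $v_t$ to $v_t'$ in $G_t$. We put $q\preceq q'$ if the player and the frame are the same and, for all $t$, the component $U_{q'}(t)$ is reachable from $U_q(t)$ in $G_t$. Chains have at most $h=M|V|+1$ elements.

Let $b_{t-1}+\theta(b_t-b_{t-1})$ play the role of $t+\theta$. Trajectories are then exactly the piecewise-constant functions that stay in the sets $U_{q(\theta)}(t)$ for some non-decreasing map $q(\theta)$. We define letters, $\cost_i$, and $g$ as before, multiplying the $t$-th summand by $b_t-b_{t-1}$. Lemma~\ref{lem:ne} holds with the same proof.

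This time, $\varphi(c)$ consists of $1$, the numbers $\cost_i(c)$, and the numbers $\min_{v\in U}r_{i,t}(v,c)$, for all $i$, $t$, and components $U$ of $G_t$. So $m$, $h$, and $D$ are polynomial, and Corollary~\ref{cor:cert} gives semilinearity and certificates of polynomial length. Stability is checked by a shortest-path computation over the triples $\zug{t,s,U}$ of a period, a step, and a component. Hence the problem is in NP.

For hardness, we use a routine reduction from set cover. Every set is a cost-sharing vertex of cost $1$. Every element is a player, who must spend $[0,1]$ in one of the sets that contain her. The social cost is the number of sets in use, so an NE of cost at most $\mu$ gives a cover of size at most $\mu$. Conversely, given such a cover, take an NE of the game restricted to it. Moving to a set outside the cover costs $1$ and is never beneficial, so this is an NE of the whole game.
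\end{proof}

\section{Equilibrium Inefficiency of a Given Game}\label{sec:lower}

We turn to lower bounds. Consider the following four cases, each with a class of games, a measure, and a number $\beta$.
\begin{enumerate}
\item Cost-sharing games with a fixed number $k\ge2$ of players, the PoA, and $\beta=k$.
\item Cost-sharing games with a fixed number $k\ge2$ of players, the PoS, and $\beta=H_k$.
\item Affine congestion games with three players, the PoA, and $\beta=5/2$.
\item Affine congestion games with two players, the PoS, and $\beta=5/4$.
\end{enumerate}
In the first three cases, $\beta$ bounds the measure in every TNG of the class \cite[Section~5]{AGK18}, where $H_k$ is written as $\log k$.

\begin{theorem}\label{thm:gap}
Fix one of the four cases and $\epsilon>0$ with $1+\epsilon<\beta-\epsilon$. No algorithm distinguishes the three-clock TNGs of the class whose measure is at most $1+\epsilon$ from those whose measure is at least $\beta-\epsilon$. For positive three-clock TNGs, the distinction is NEXPTIME-hard, where the yes-instances are those with a large PoA or a small PoS.
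\end{theorem}

We first reduce the theorem to a question about two-player games, and then prove that this question is hard. A vertex is {\em private\/} if only one player can use it. Its {\em rate\/} is its latency under load $1$, and any rate can be realized in games of either type.

\subsection{From audit games to inefficiency}
An {\em audit game\/} is a two-player TNG with three clocks $x,y,y'$, except that Player~2 has two sources. We call Player~1 the {\em writer\/} and Player~2 the {\em auditor}. A strategy of the auditor is {\em trusting\/} or {\em testing}, according to the source it starts from. We require that she has strategies of both kinds, that targets have no outgoing edges, and that no legal timed path leads from her sources to the writer's target. The game {\em accepts\/} if it has an NE in which the auditor is trusting.

A RAG with at least two players is {\em tied\/} if the following hold.
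\begin{itemize}
\item Every player $i$ has exactly two strategies $\sigma_i^0$ and $\sigma_i^1$, and they are disjoint.
\item The latencies are positive. The game is either an affine congestion game, or a cost-sharing game whose strategies are singletons.
\item The only NEs are $P^0=\zug{\sigma_1^0,\dots,\sigma_k^0}$ and $P^1=\zug{\sigma_1^1,\dots,\sigma_k^1}$.
\item In $P^0$, Player~2 is indifferent between her two strategies.
\end{itemize}

\begin{lemma}\label{lem:compose}
Fix a tied RAG $\R$ and $\delta>0$. Given an audit game $\G$ of the same type, we can construct in polynomial time a number $W$ and a three-clock TNG $\T$ with the type and the players of $\R$. The game $\T$ is positive if $\G$ is, and its profiles project to profiles of $\R$ so that
\begin{enumerate}
\item $\SO(\T)/W$ is within $\delta$ of $\SO(\R)$;
\item every NE $P$ of $\T$ projects to $P^0$ or $P^1$, and $\cost(P)/W$ is within $\delta$ of the cost of the projection;
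\item some NE of $\T$ projects to $P^0$ iff $\G$ accepts.
\end{enumerate}
\end{lemma}

\begin{proof}
The players first play $\R$, and then Players~1 and~2 play $\G$. Let $e_1,\dots,e_\nu$ be the resources of $\R$. Each $e_j$ becomes a vertex with latency $W\ell_{e_j}$, plus $1$ in the congestion case. All other vertices of the first stage have rate $1$.

Player~$i$ leaves her source at time $2(k-i)$ and resets $x$. She then follows one of two lanes, one for each strategy. A lane visits the resources of its strategy in increasing order, with private vertices before, between, and after them. It enters $e_j$ with guard $x=2i+j$ and leaves it with guard $x=2i+j+1$, so $e_j$ is visited during $[2k+j,2k+j+1]$. The last edge of the lane has guard $x=2i+\nu+1$ and resets all clocks. For Player~1, it leads to the writer's source. For Player~2, it leads to the trusting source from the lane of $\sigma_2^0$, and to the testing source from the lane of $\sigma_2^1$. For every other player, it leads to her target, which has no outgoing edges.

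The two lanes of a player have no resource in common. By overstaying in a resource, a player can pass from a lane of $i$ to a lane of $i'$ only if $i'>i$. She can then never return, and cannot reach her target. So the strategies are the intended ones. In the first stage, a player pays $W$ times her cost in $\R$, plus a constant that is at most $2k+\nu+1$ and does not depend on her choice.

From each of the three sources of $\G$, there is a safe strategy of cost at most $B=B(\G)$. Choose $W$ so that every strict improvement in $\R$, multiplied by $W$, exceeds $B$, and so that $k(2k+\nu+1)+2B\le\delta W$. A player who can improve in $\R$ can then improve in $\T$, by continuing with a safe strategy. In an NE, nobody pays more than $B$ in the second stage. This proves the first two claims.

In a profile that projects to $P^0$, the auditor is trusting. Nobody can gain in the first stage, and the auditor can switch to the testing source at no cost. Hence the profile is an NE iff its second stage is an NE of $\G$.
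\end{proof}

\begin{lemma}\label{lem:tied}
In each of the four cases, there are tied RAGs in which the ratio between the costs of the two NEs is arbitrarily close to $\beta$ and the cheaper NE is a social optimum. The cheaper NE is $P^1$ in the cases of the PoA, and $P^0$ in the cases of the PoS.
\end{lemma}

\begin{proof}
The first two games are the examples of \cite{AD+08}, with adjusted ties. The third is from \cite{CK05}.

(1) All the strategies $\sigma_i^0$ consist of one resource of cost $k$, and all the strategies $\sigma_i^1$ of one resource of cost $1$. In $P^0$, every player pays $1$ and is indifferent. If some but not all players use the first resource, each of them pays more than $1$ and deviates. The two NEs cost $k$ and $1$.

(2) All the strategies $\sigma_i^0$ consist of one resource of cost $1$, and each $\sigma_i^1$ consists of a private resource. It costs $1/k$ for Player~2, and $(1-\eta)/j$, with $j=1,\dots,k-1$, for the other players, where $0<\eta<1/(k+1)$. Both $P^0$ and $P^1$ are NEs, and Player~2 is indifferent in $P^0$. If $0<j<k$ players share, one of them has a private cost below $1/j$ and deviates. The two NEs cost $1$ and at least $(1-\eta)H_k$.

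(3) There are resources $g_i,h_i$, for $i\in\Z_3$, all with latency $l$. Let $\sigma_i^0=\{g_{i+1},h_{i-1},h_{i+1}\}$ and $\sigma_i^1=\{g_i,h_i\}$. In $P^0$, every player pays $5$ and would pay $5$ after deviating. In $P^1$, every player pays $2$, the least possible. If only Player~$i$ uses $\sigma_i^0$, she can improve from $6$ to $2$. If only Players $i$ and $i+1$ use their first strategies, Player~$i$ can improve from $5$ to $3$. The two NEs cost $15$ and $6$.

(4) The resources $a,b,p,p'$ have latencies $(n+1)l$, $nl$, $l$, and $(3n+2)l$. Let $\sigma_1^0=\{a\}$, $\sigma_1^1=\{b,p\}$, $\sigma_2^0=\{p'\}$, and $\sigma_2^1=\{a,b\}$. The cost vectors are
\[
\begin{array}{c|cc}
 & \sigma_2^0 & \sigma_2^1\\ \hline
\sigma_1^0 & \zug{n+1,\ 3n+2} & \zug{2n+2,\ 3n+2}\\
\sigma_1^1 & \zug{n+1,\ 3n+2} & \zug{2n+1,\ 3n+1}
\end{array}
\]
So the game is tied, and the two NEs cost $4n+3$ and $5n+2$. Take $n$ large.
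\end{proof}

\subsection{Audit games with positive latencies}

\begin{lemma}\label{lem:nexp}
For each of the two types, deciding whether a positive audit game accepts is NEXPTIME-hard.
\end{lemma}

\begin{proof}
We start from the following problem. The input is a number $N$ and $J\ge1$ {\em patterns}, with all numbers in binary. A pattern has offsets $0\le o_1<\dots<o_r$, a bit for each offset, and a progression $a,a+d,\dots,a+ed$ of start positions, where $a\ge1$ and $a+ed+o_r\le N$. It {\em occurs\/} in $w\in\{0,1\}^N$ if, for some start position $p$, every bit $w_{p+o_s}$ equals the bit given for $o_s$. The question is whether some $w$ avoids all the patterns.

This problem is NEXPTIME-hard by the usual tableau argument. Fix a nondeterministic exponential-time Turing machine that, upon acceptance, idles in the first tape cell. Write its tableau row by row, with a border symbol at both ends of each row and a fixed number of bits per symbol. The tableau is legal and accepting iff the first row is the initial configuration, the borders are in place, the last row has the accepting state in the prescribed position, and every $2\times3$ window whose top middle entry is not a border is legal. These conditions forbid constantly many contents along each of polynomially many progressions.

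Let $\Pi=J+1$ and $T=(N+1)\Pi$. Position $p$ corresponds to the interval $[p\Pi,p\Pi+1]$. There are two shared vertices $b_0$ and $b_1$, and the clock $y'$ is never reset. The writer's source has edges to $b_0$ and $b_1$ that have guard $x=\Pi$ and reset $x$ and $y$. The edges back have guard $x=1\wedge y=1$. The edge to her target has guard $x=\Pi\wedge y'=T$. So her strategies are exactly the words $w$: she visits $b_{w_p}$ at position $p$.

A testing auditor picks a pattern $j\in[J]$ and follows a lane of private vertices for it. She spends $[0,1]$ in a vertex $c_j$. At time $a\Pi-j$ she resets $x$ and enters a vertex with a self-loop, which has guard $x=d\Pi\wedge y'\le(a+ed)\Pi-j$ and resets $x$. Thus, her last reset of $x$ is at time $p\Pi-j$, for a start position $p$ of her choice. Then, for each offset $o_s$, she enters a shared vertex with guard $x=j+o_s\Pi$, resetting $y$, and leaves it with guard $x=j+o_s\Pi+1\wedge y=1$. She reaches her target at time $T$. All the exits from shared vertices require $y=1$, and exits that belong to different visits require different values of $x$. So nobody can change lanes.

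In the congestion version, the auditor visits the vertex of the bit {\em opposite\/} to the one in the pattern, and all vertices have latency $l$. She pays $T$ plus the number of offsets at which $w$ differs from the pattern. In the cost-sharing version, she visits the vertex of the bit in the pattern. All vertices have cost $2$, except that $c_j$ has cost $r+1$. She pays $2T-1$ plus the same number.

The only trusting strategy spends one time unit in an additional private vertex, of rate $T+1$ or $2T$, respectively. Against it, all the strategies of the writer cost the same. It is a best response iff no pattern occurs in $w$. So the game accepts iff some word avoids all the patterns.
\end{proof}

\subsection{Audit games with free vertices}

We reduce from the halting problem for two-counter machines \cite{Min67}. Such a machine starts in a non-halting state, with both counters at $0$. Its halting state has no transitions. Every other state has either one transition, which increments a counter, or two transitions for the same counter: a zero test, and a decrement that requires the counter to be positive.

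We first express its computation by linear inequalities. Let $X$ be a finite set of variables, partitioned into {\em blocks}. A {\em transcript\/} is a sequence $w^0,w^1,\ldots\in\Real_{\ge0}^X$ in which every $w^t$ is supported in a single block and all but finitely many $w^t$ are zero. A {\em test\/} is an inequality
\[
A\cdot w^t+A'\cdot w^{t+1}\ge b ,\qquad A,A'\in\{-1,0,1\}^X .
\]
An {\em initial\/} test is imposed for $t=0$ and has $b\in\{0,1\}$. A {\em recurring\/} test is imposed for all $t$ and has $b=0$.

\begin{lemma}\label{lem:tests}
From a two-counter machine, we can compute $X$, its blocks, and finitely many tests with the following properties. If the machine halts, then some transcript passes all the tests and has all the entries of each $w^t$ bounded by $2^{-t}$. Otherwise, no transcript passes all the tests.
\end{lemma}

\begin{proof}
Every transition $a$ has a block with three variables $r_a,c_{a,1},c_{a,2}$. Let $w_a$ denote the restriction of a vector $w$ to this block. Let $M_a$ be the linear map on $\Real^3$ that halves the entry of counter $j$ if $a$ increments it, doubles this entry if $a$ decrements it, and leaves all other entries unchanged.

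At time $0$, we require that $w_a^0=0$ unless $a$ leaves the initial state, that $r_a=c_{a,1}=c_{a,2}$ for all $a$, and that $\sum_ar_a\ge1$. At all times, we require that $c_{a,j}=r_a$ if $a$ is a zero test of counter $j$, that $2c_{a,j}\le r_a$ if $a$ decrements counter $j$, and that, for every non-halting state $p$,
\[
4\sum_{a\text{ leaves }p}w_a^{t+1}\ =\ 2\sum_{a\text{ enters }p}M_aw_a^t .
\]
Consider non-negative sequences in which every vector is supported in one block. By induction on $t$, such a sequence meets the requirements iff it has the following form for some $\lambda\ge1$. If the $t$-th transition of the computation is $a$, counting from $0$, and it is taken with counter values $n_1$ and $n_2$, then $w^t$ is supported in the block of $a$ and $w^t_a=\lambda2^{-t}\zug{1,2^{-n_1},2^{-n_2}}$. After the machine halts, $w^t=0$. This sequence is a transcript iff the machine halts, and $\lambda=1$ gives the bound.

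The coefficients are integers of absolute value at most $4$. To bring them into $\{-1,0,1\}$, replace every variable by four copies in the same block, and require the copies to be equal at all times. Finally, write every equation as two inequalities.
\end{proof}

\begin{lemma}\label{lem:undec}
For each of the two types, it is undecidable whether an audit game accepts.
\end{lemma}

\begin{proof}
We construct a game that accepts iff some transcript passes the tests of Lemma~\ref{lem:tests}. We describe the intended strategies, implement them with clocks, and then analyze the equilibria.

\medskip\noindent{\bf Rounds and fronts.}
The players pay only during {\em slots}, which are the intervals $[j\Pi,j\Pi+1]$ for $j\ge1$ and a constant $\Pi$. The {\em offset\/} of the time $j\Pi+\theta$ is $\theta$. Consecutive slots are grouped into {\em rounds\/} $0,1,\dots$. A round has a {\em data slot\/} for every variable in $X$, then a {\em toll slot}, and then a {\em gate slot}. Each player chooses a number $N$ of rounds and {\em fronts}
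\[
0=\psi_{-1}=\psi_0\le\psi_1\le\dots\le\psi_{N-1}=\psi_N=1 .
\]
We put $\psi_t=1$ for $t>N$. In each data or toll slot of round $t$, she {\em holds\/} a vertex during the offsets $[\psi_t,1]$. In the gate slot of round $t$, she is in her {\em first gate\/} during $[\psi_{t-1},\psi_t]$ and in her {\em second gate\/} during $[\psi_t,\psi_{t+1}]$. At all other times she is in free vertices.

There are four shared vertices $a_0,a_1,g_1,g_2$. Let
\[
\Gamma=2|X|+1,\qquad H=2\Gamma+\rho|X|,\qquad \kappa=14H ,
\]
where $\rho=1$ in the congestion version and $\rho=2$ in the cost-sharing version. The two versions differ as follows.
\begin{itemize}
\item {\em Congestion.} The vertices $a_0,a_1$ have latency $l$, and $g_1,g_2$ have latency $\kappa l$. The writer's first and second gates are $g_1,g_2$, and the auditor's are $g_2,g_1$.
\item {\em Cost-sharing.} The vertices $a_0,a_1$ have cost $2$, and $g_1,g_2$ have cost $\kappa$. The first and second gates of both players are $g_1,g_2$.
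\end{itemize}
In both versions, a player who is alone in $a_0$ or $a_1$ pays at rate $\rho$.

In each round, the writer chooses a block. In the data slot of a variable in this block, she may move freely between $a_0$ and $a_1$ while she holds. In the other data slots, she holds $a_0$. A trusting auditor holds private vertices of rate $\rho$ in the data slots. In toll slots, both hold private vertices of rate $2\Gamma$.

A testing auditor acts like a trusting one, except that she performs one test in two consecutive rounds $t$ and $t+1$, where $t=0$ if the test is initial. She uses the coefficients $A$ in round $t$ and $A'$ in round $t+1$.
\begin{itemize}
\item {\em Congestion.} For a coefficient $1$, she holds $a_1$. For a coefficient $-1$, she holds $a_0$, and her toll rate in that round is lowered by $1$.
\item {\em Cost-sharing.} For a coefficient $-1$, she holds $a_1$. For a coefficient $1$, she holds $a_0$, and her toll rate in that round is raised by $1$.
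\end{itemize}
For a coefficient $0$, she holds a private vertex of rate $\rho$ as usual. For an initial test, her toll rate in round $0$ is further lowered by $b$. All toll rates remain positive.

\medskip\noindent{\bf Implementation.}
Apart from the timing, each of the three kinds of strategies is described by a finite nondeterministic automaton that visits one state per slot. A {\em holding state\/} is labeled by the set of vertices that may be held, and a {\em gate state\/} by the pair of gates. The final states are the gate states at which a strategy may end. Number all the states of the three automata $1,\dots,S$, and let $\Pi=3S+1$.

Every state $s$ has free vertices $\pre_s$, $\md_s$, and $\post_s$. Each of the three sources is free and acts as the vertex $\post_0$ of its automaton. Let $\gamma_s$ be the guard $3s\le x\le3s+1\wedge y'\le1$. The edges are as follows.
\[
\begin{array}{llll}
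 & \text{edge} & \text{guard} & \text{reset}\\ \hline
\text{transition from $s$ to $s'$} & \post_s\to\pre_{s'} & x=3s+\Pi-3s' & x\\ \hline
\text{holding state $s$, with} & \pre_s\to\md_s & y'=\Pi & y'\\
\text{$v,v'$ in its label} & \md_s\to v & y=\Pi & y\\
 & v\to v' & \gamma_s & \\
 & v\to\post_s & \gamma_s\wedge x=3s+1 & \\ \hline
\text{gate state $s$, with} & \pre_s\to v & y'=\Pi & y'\\
\text{label $\zug{v,v'}$} & v\to v' & \gamma_s\wedge y=\Pi & y'\\
 & v'\to\post_s & \gamma_s & y\\ \hline
\text{final state $s$} & \post_s\to\text{target} & x=3s+1\wedge y'=0 &
\end{array}
\]
The following invariant holds by induction on the slots. Suppose that a player is in state $s$ in a slot of round $t$. Then $x=3s+\theta$ at offset $\theta$, and when the slot begins, $y'$ and $y$ reach $\Pi$ at offsets $\psi_{t-1}$ and $\psi_t$, respectively. Indeed, a holding state resets $y'$ and $y$ at these same offsets. A gate state resets them at offset $\psi_t$ and at a freely chosen offset $\psi_{t+1}\in[\psi_t,1]$.

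A player cannot leave a shared vertex along an edge of another state. Every such edge requires $y'\le1$, so it is taken by offset $2$. Then $x\in[3s,3s+2]$, which violates $\gamma_{s'}$ for all $s'\ne s$. Finally, the edge to the target is enabled after round $t$ iff $\psi_t=1$. The legal paths are therefore exactly the intended strategies, and we have an audit game.

\medskip\noindent{\bf Costs.}
The {\em level\/} of a player at offset $\theta\in[0,1)$ is the index $L(\theta)$ with $\psi_{L(\theta)}\le\theta<\psi_{L(\theta)+1}$. The function $L$ is non-decreasing. At offset $\theta$, she holds vertices in rounds $0,\dots,L(\theta)$, is in her second gate in round $L(\theta)$, and is in her first gate in round $L(\theta)+1$. Let $L^\circ$ be the level of the other player. In the congestion version, the players meet in one gate if $|L-L^\circ|=1$, and in none otherwise. In the cost-sharing version, they meet in both gates if $L=L^\circ$, and in none otherwise.

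Hence, when the auditor is trusting, the cost of each player is a fixed constant plus
\begin{equation}\label{eq:cost}
\int_0^1\Big(H\cdot L(\theta)+\kappa\cdot\mathit{pen}\big(L(\theta)-L^\circ(\theta)\big)\Big)\,d\theta .
\end{equation}
Here $\mathit{pen}(d)$ is the indicator of $|d|=1$ for congestion, and of $d\ne0$ for cost-sharing.

A testing auditor pays an additional term $\int_0^1 e(\theta,L(\theta))\,d\theta$. The function $e$ depends only on the writer's strategy, the test, and the rounds in which it is performed. Every non-zero coefficient, with its toll adjustment, contributes a number in $[-1,1]$, and so does $b$. Hence $|e|\le\Gamma$.

For $\xi\in X$, let $w^t(\xi)$ be the time that the writer spends in $a_1$ within the offsets $[\psi_t,1]$ of the slot of $\xi$ in round $t$, where $\psi_t$ is the {\em auditor's\/} front. This defines a transcript. Within the same offsets, the writer spends at most $1-\psi_t-w^t(\xi)$ in $a_0$, with equality if the two players have the same fronts. Substituting this into the rules for tests, and using $\psi_0=0$, we see that for equal fronts the additional term of a test in rounds $t,t+1$ is exactly
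\begin{equation}\label{eq:test}
A\cdot w^t+A'\cdot w^{t+1}-b .
\end{equation}
In the congestion version, it is at most (\ref{eq:test}) for arbitrary fronts.

\medskip\noindent{\bf If the game accepts, the machine halts.}
Consider an NE with a trusting auditor. In the cost-sharing version, each player could adopt the fronts of the other. Add the two inequalities that say that this is not beneficial. The terms $H\int L$ in (\ref{eq:cost}) cancel, leaving $\int\mathit{pen}\le0$. So the fronts are equal.

In both versions, the auditor can keep her fronts, append rounds with front $1$ if needed, and perform any test in any admissible rounds. This changes her cost by at most (\ref{eq:test}), so (\ref{eq:test}) is non-negative. Thus the transcript passes all the tests, and the machine halts.

\medskip\noindent{\bf If the machine halts, the game accepts.}
Take a transcript as in Lemma~\ref{lem:tests}, and $N$ such that $w^t=0$ for $t>N$. Let both players use the fronts $\psi_t=1-2^{-t}$ for $t\le N$ and $\psi_t=1$ for $t>N$. The auditor is trusting. The writer spends $w^t(\xi)$ time in $a_1$ in the slot of $\xi$ in round $t$, which is possible since $w^t(\xi)\le2^{-t}$. Their common level $L$ equals $t$ on an interval $I_t$, for $0\le t\le N$, and $2^{-t-1}\le|I_t|\le2^{-t}$.

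Consider a deviation of either player, with level $L'$, and let $E=\{\theta:L'(\theta)=L(\theta)-1\}$. If the deviation performs a test, then $\int e(\theta,L(\theta))\,d\theta\ge0$ by (\ref{eq:test}), and replacing $L$ by $L'$ changes the integrand by at most $2\Gamma\le H$, and only where $L'\ne L$. By (\ref{eq:cost}), offsets with $L'>L$ therefore bring no gain, and the deviation changes the player's cost by at least
\begin{equation}\label{eq:dev}
\kappa\,|E|\ -\ 2H\int_{L'<L}(L-L')\,d\theta .
\end{equation}
The set $E$ contributes $|E|$ to the integral. Suppose that $L'\le L-2$ somewhere, and let $s$ be the least index for which this happens in $I_s$. Then $s\ge2$. On $I_{s-1}$, we have $L'\le s-2$ by monotonicity and $L'\ge s-2$ by the minimality of $s$. So $I_{s-1}\subseteq E$, and $|E|\ge2^{-s}$. On all later intervals, $L'\ge s-2$. Hence the offsets with $L'\le L-2$ contribute at most
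\[
\sum_{t\ge s}(t-s+2)\,2^{-t}=6\cdot2^{-s}\le6|E| .
\]
The integral in (\ref{eq:dev}) is thus at most $7|E|$. Since $\kappa=14H$, the deviation is not beneficial, and the profile is an NE.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Apply Lemma~\ref{lem:compose} to a RAG from Lemma~\ref{lem:tied}, with a ratio close to $\beta$ and a small $\delta$. If the audit game accepts, then some NE projects to $P^0$. In the cases of the PoA, the measure is then at least $\beta-\epsilon$, and in the cases of the PoS it is at most $1+\epsilon$. If the audit game does not accept, then all NEs project to $P^1$, and at least one exists by Theorem~\ref{thm:known}. The PoA is then at most $1+\epsilon$, and the PoS is at least $\beta-\epsilon$, in the respective cases. Lemmas~\ref{lem:undec} and~\ref{lem:nexp} complete the proof.
\end{proof}

\begin{corollary}\label{cor:main}
The CNE problem is NEXPTIME-complete for positive TNGs and for TNGs with a deadline, and undecidable for general TNGs. Both lower bounds hold for cost-sharing and for affine congestion games with two players and three clocks, when the only constraint is an upper bound on the social cost.
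\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bounds, use the above reduction in Case~2 with $k=2$ and in Case~4, and ask for an NE of social cost at most $W(\cost(P^0)+\cost(P^1))/2$. A positive TNG can be given a deadline without changing its NEs, as in the proof of Theorem~\ref{thm:upper}.
\end{proof}

\section{Discussion and Future Work}

The results of \cite{AGK18} show that TNGs resemble classical network games in the existence of equilibria and in their worst-case inefficiency. For the analysis of a given game, the resemblance depends on the possibility of waiting for free without a time limit. When this is excluded, dense time and resettable clocks still allow an exact description of all equilibrium costs. When it is allowed, even the crudest estimates of the inefficiency become uncomputable.

Several questions remain open. Our undecidability and NEXPTIME-hardness proofs use three clocks, and we have not determined the complexity for two clocks or for one clock with resets. For the PoS of affine congestion games, our gap of $5/4$ falls short of the upper bound $1+1/\sqrt3$. We used non-strict guards in an essential way, since Lemma~\ref{lem:fold} needs zones that contain their corners. Finally, it would be interesting to know whether an exact analysis is possible in dense time when players can react to one another, as they do in \cite{GMS22}. The undecidability of time-bounded weighted timed games \cite{GOVW25} suggests that it may not be.

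\end{document}
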